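# Note: Two-Term Bounds for the Quantum Conversion of Equivalence-Query Algorithms to PAC Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Gavaldà showed that an algorithm using $Q$ Equivalence queries gives a PAC algorithm using $\frac Q\epsilon+O(\frac{Q^{2/3}}\epsilon\log\frac Q\delta)$ examples in expectation. We study how far quantum access to the examples can improve this bound, for $\epsilon<1/2$. Copies of a quantum example cannot bring the leading constant below $1-\delta$. Given controlled calls to a unitary that prepares the example and to its inverse, and given $Q$,

$$\frac{Q}{\sqrt\epsilon}+O\Big(\frac{Q^{1/3}}{\sqrt\epsilon}\log^2\frac Q\delta\Big)$$

calls suffice in the worst case. For large $Q$, and $\delta$ below an absolute constant, we construct a class that requires $\frac Q{\sqrt\epsilon}+\Omega(\frac{Q^{1/3}}{\sqrt\epsilon})$ calls. Both the constant $1$ and the exponent $1/3$ are therefore optimal.

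## 1 Introduction

Angluin [Ang87] proved that random examples can stand in for Equivalence queries, and a series of papers reduced the number of examples needed. For a learner with $Q$ queries, the dominating term is $4Q/\epsilon$ in Littlestone's conversion [Lit89]. In expectation, it is $(1+\gamma)Q/\epsilon$ for any fixed $\gamma>0$ in that of Schuurmans and Greiner [SG95]. Gavaldà [Gav08] reached $Q/\epsilon$, with a second term of order $\frac{Q^{2/3}}\epsilon\log\frac Q\delta$. Up to logarithms, the risk bounds of Cesa-Bianchi and Gentile [CG08] lower the exponent to $1/2$.

Quantum examples [BJ98] change PAC sample complexity by at most a constant factor [AW18]. However, Salmon, Strelchuk and Gur [SSG24] showed that access to the unitary preparing these examples, and to its inverse, permits a conversion with $O((Q+\log\frac1\delta)/\sqrt\epsilon)$ calls. They also proved a lower bound $\Omega(d/\sqrt\epsilon)$ for VC dimension $d$. The inverse is necessary for this speedup [IYM26]. These results leave the leading constant undetermined.

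In this note we find that constant and, up to logarithms, the second term. The conversion of [SSG24] answers each query by a separate Grover search. Even for a hypothesis whose error is known to equal a small $\epsilon$, such a search costs about $1.57/\sqrt\epsilon$ calls, or $1.38/\sqrt\epsilon$ in expectation with restarts [BBHT98]. We pay $1/\sqrt\epsilon$ per counterexample, although the errors are unknown, vary with the counterexamples, and may be arbitrarily small. The lower bound holds for all quantum PAC algorithms for one class, whether or not they use an Equivalence-query learner.

Two ideas come from the work of Belovs, Jeffery and Yolcu on transducers [BY23, BJY24]: composing subroutines without measuring them, and starting at a superposition of times. Their general implementation loses a factor that depends on the failure probability. Transducers for amplitude amplification appear in [ARZ26, JSWW26], and an optimal one for known amplitude in [DLR26]. Our walk on a counter resembles that of [BJ25], and we study it by generating functions as in [ABN+01]. The levels in our lower bound adapt the methods of [AŠW06, Zha19].

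## 2 The Algorithm

Let $c$ be the target and $D$ a distribution on a finite domain. A *quantum example* is the state $\sum_x\sqrt{D(x)}\,|x,c(x)\rangle$. Let $U$ be any unitary preparing it from a distinguished basis state $|0\rangle$. A *call* is an application of $I\oplus U\oplus U^{-1}$, where a control register selects the summand. Only calls are counted. Uncontrolled calls are treated in Section 6.

An $(\epsilon,\delta)$-PAC algorithm must output a classical hypothesis $h$ with $error(h)\le\epsilon$, with probability at least $1-\delta$, for every $c$ in the class and every $D$ and $U$. We write $\sigma=\sqrt\epsilon$.

A *history* is a list $v$ of counterexamples. The base learner is a deterministic map $v\mapsto h_v$, which we evaluate reversibly. It is defined arbitrarily on lists that no target produces. It *uses $Q$ queries* if it can receive at most $Q$ counterexamples. We assume $Q\ge2$.

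Algorithm `QS`, shown in Figure 1, works in phases. Each phase tries to obtain $n$ more counterexamples. If it falls short, it looks for a good hypothesis among those it has generated.

```
v := empty history
for i = 1, 2, ... do
    if Q is known and |v| = Q then output h_v and stop
    choose n and L according to the schedule
    v' := walk(v, n, L)
    if |v'| >= |v| + n
        then v := v'
        else output select((h_v, ..., h_v'), n, L) and stop
```

Figure 1: Algorithm `QS`

There are two schedules. The integer $C_0$ is the absolute constant of Lemma 2 below.

- If $Q$ is known, take $L=\lceil\ln(24Q/\delta)\rceil$, $\kappa=C_0L+1$ and $n=\lceil(Q-|v|)/\kappa\rceil$.
- Otherwise, in phase $i$ take $n=\lceil i^{3/2}\rceil$ and $L=\lceil\ln(24\,n\,i(i+1)/\delta)\rceil$.

**Procedure `walk`.** Define

$$\ell^*=\lceil\log_2 2n\rceil,\qquad \rho=\frac{\sigma}{8n^{1/3}},\qquad w=\lceil 9/\rho\rceil,\qquad T=\Big\lceil\frac{n+4L(\ell^*)^3}{\sigma}\Big\rceil+2Lw,$$

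$$F(z)=\sum_tF_tz^t=\Big(\frac{1+z+\dots+z^{w-1}}w\Big)^L,\qquad \|F\|^2=\sum_tF_t^2 .$$

A basis state $|u,k,a\rangle$ holds a history $u$, an integer counter $k$, and a value $a$ of the data register on which $U$ acts. The procedure starts in $\sum_tF_t|v,-t,0\rangle/\|F\|$, performs $T$ steps, and then measures and returns the history.

Each step begins with one call. The call is idle if $k<0$. Otherwise it applies $U$ for even $k$ and $U^{-1}$ for odd $k$. Basis states are then moved as follows.

1. A waiting state $|v,k,0\rangle$ with $k<0$ goes to $|v,k+1,0\rangle$.
2. Let $k\ge0$ be even. If $a$ is not a counterexample to $h_u$, the state goes to $|u,k+1,a\rangle$. If it is, the state goes to $-|u,k-1,a\rangle$ when $k>0$, and to $|ua,0,0\rangle$ when $k=0$.
3. Let $k>0$ be odd. The state goes to $|u,k+1,0\rangle$ if $a=0$, and to $-|u,k-1,a\rangle$ otherwise.

This map is injective on basis states, and only finitely many are reachable. It therefore extends to a unitary that makes no calls.

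**Procedure `select`.** We use amplitude estimation in the following form, obtained by taking the median of $O(L)$ runs.

**Fact** [BHMT02]. *For any $h$, $a\in(0,1)$ and $L\geq1$, $O(L/a)$ calls suffice to estimate $\sqrt{error(h)}$ within $\pm a$ with probability at least $1-e^{-L}$.*

A *test of order $\ell$* takes $a=2^{-\ell-1}\sigma$ and accepts $h$ if the estimate is at most $\sigma-a$. Procedure `select` applies the test of order $1$ to every member of its list. For each $2\le\ell\le\ell^*$, it applies the test of order $\ell$ to $\lceil n/(\ell^22^\ell)\rceil$ members drawn uniformly and independently. It returns an accepted member if there is one, and an arbitrary member otherwise.

Our results are the following four theorems.

**Theorem 1 (Correctness)** *With either schedule, `QS` outputs one of the base learner's hypotheses, and this hypothesis has error at most $\epsilon$ with probability at least $1-\delta$.*

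**Theorem 2 (Number of calls)** *For all $\epsilon,\delta\in(0,1)$, the number of calls in every run of `QS` is at most*

$$\frac Q{\sqrt\epsilon}+O\Big(\frac{Q^{1/3}}{\sqrt\epsilon}\log^2\frac Q\delta\Big)\ \text{ if $Q$ is known},\qquad \frac Q{\sqrt\epsilon}+O\Big(\frac{Q^{3/5}}{\sqrt\epsilon}\log\frac Q\delta\Big)\ \text{ otherwise}.$$

*The implied constants are absolute.*

**Theorem 3 (Lower bound)** *There are absolute constants $c_0,\delta_0,Q_0>0$ with the following property. For all $Q\ge Q_0$ and $0<\epsilon<1/2$, there is a finite class learnable with $Q$ queries for which every $(\epsilon,\delta_0)$-PAC algorithm makes at least*

$$\frac{Q+c_0Q^{1/3}}{\sqrt\epsilon}$$

*calls in the worst case.*

**Theorem 4 (Lower bounds in expectation)** *Let $Q\ge2$, $0<\epsilon<1/2$ and $\delta,\eta\in(0,1)$, and put $M=(1-\eta)(1-\delta)(Q-1)$. There is a finite class learnable with $Q$ queries for which every $(\epsilon,\delta)$-PAC algorithm has, on some instance, expected cost at least $M/\epsilon$ if it uses quantum examples, and at least $M/\sqrt\epsilon$ if it uses calls.*

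## 3 Proof of Theorem 1

Define the *gap* of $h$ as $\Delta(h)=\max\{0,\,1-\sqrt{error(h)}/\sigma\}$. Call a list of hypotheses *rich* if

- some member has gap at least $1/2$, or
- for some $2\le\ell\le\ell^*$, at least $\ell^22^\ell L$ members have gap at least $2^{-\ell}$.

Every extension of a rich list is rich. The theorem follows from two lemmas.

**Lemma 1** *With probability at least $1-20e^{-2L}$, the history $v'$ returned by `walk` satisfies $|v'|\ge|v|+n$ or the list $(h_v,\dots,h_{v'})$ is rich.*

**Lemma 2** *On a list of at most $n$ hypotheses, `select` makes at most $C_0nL/\sigma$ calls. If the list is rich, the result has error at most $\epsilon$ with probability at least $1-4ne^{-L}$.*

Given the past, a phase therefore outputs a bad hypothesis with probability at most $24ne^{-L}$. If $Q$ is known, the values of $n$ in any run sum to at most $Q$, so the total probability is at most $\delta$. A hypothesis output after $Q$ counterexamples is exact. If $Q$ is unknown, the total is at most $\sum_i\delta/(i(i+1))=\delta$. The algorithm always stops, since every phase but the last extends the history. This proves Theorem 1.

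For Lemma 1 we need to know when the walk reaches a given history. Write $s_u=\sqrt{error(h_u)}$.

**Lemma 3** *For each $s\in(0,1]$ there is a power series $r_s$, with $|r_s|<1$ in the open unit disc, such that:*

1. *Suppose $s_u=s$, and the amplitudes of $|u,0,0\rangle$ at times $0,1,\dots$ have generating function $A(z)$. Then for each counterexample $a=(x,c(x))$ to $h_u$, those of $|ua,0,0\rangle$ have generating function $\frac{\sqrt{D(x)}}{s}\,r_s(z)A(z)$. No other $a$ is appended.*
2. *The function $r_s(e^{i\omega})$ continues analytically from $\operatorname{Im}\omega>0$ to the disc $|\omega|\le s/2$. There it equals $e^{i\alpha_s(\omega)}$, where*

$$\alpha_s(\omega)=\arcsin\frac{\sin\omega}s,\qquad \Big|\alpha_s(\omega)-\frac\omega s\Big|\le\Big|\frac\omega s\Big|^3 .$$

Thus a slowly varying input is passed on with delay about $1/s$, whatever $s$ is. The next lemma says that these delays add.

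**Lemma 4** *Let $j\le n$ and $s_1,\dots,s_j\in[\sigma/2,1]$, and suppose $\tau=\sum_m1/s_m\le T-2Lw$. The coefficients of $A=F\,r_{s_1}\cdots r_{s_j}$ satisfy*

$$\sum_{t\le T}|A_t|^2\ge(1-20e^{-2L})\|F\|^2 .$$

**Proof of Lemma 1.** Take a list of at most $n$ hypotheses that is not rich. All its gaps are below $1/2$, and grouping them dyadically gives

$$\sum\Delta\le n2^{-\ell^*}+\sum_{\ell=2}^{\ell^*}2^{1-\ell}\ell^22^\ell L\le2L(\ell^*)^3 .$$

Since $1/(1-\Delta)\le1+2\Delta$ for such gaps,

$$\sum\frac1{\sqrt{error(h)}}\le\frac{n+4L(\ell^*)^3}\sigma\le T-2Lw. \tag{1}$$

Now consider the classical process that starts at $v$ and draws each counterexample from $D$ conditioned on the current error region. Stop it as soon as it has $n$ new counterexamples or its list of hypotheses is rich. The process is well defined, since a hypothesis of error $0$ makes the list rich. Let $P(u)$ be the probability that it stops at $u$. The stopping histories are prefix-free, and $\sum_uP(u)=1$.

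If the process stops at $v$, there is nothing to prove. Otherwise fix a stopping history $u$. By Lemma 3, the amplitude of $|u,0,0\rangle$ at time $t$ is $\sqrt{P(u)}A_t/\|F\|$, where $A$ is $F$ times one factor $r_s$ for each hypothesis preceding $h_u$ in the list. These hypotheses do not form a rich list, so (1) holds and Lemma 4 applies.

A step maps the span of the states whose history extends $u$ isometrically into itself. The image is orthogonal to $|u,0,0\rangle$, which is the only state through which amplitude enters that span. Hence $v'$ extends $u$ with probability

$$P(u)\sum_{t\le T}|A_t|^2/\|F\|^2\ge(1-20e^{-2L})P(u).$$

Summing over $u$ proves the claim. ∎ (Lemma 1)

**Proof of Lemma 2.** There are at most $3n$ tests. Their total cost is

$$O(L/\sigma)\Big(n+\sum_{\ell=2}^{\ell^*}(n/\ell^2+2^\ell)\Big)=O(nL/\sigma).$$

Except with probability $3ne^{-L}$, every estimate has the stated accuracy. In that case every accepted hypothesis has error at most $\epsilon$, and a test of order $\ell$ accepts any hypothesis of gap at least $2^{-\ell}$.

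If some gap is at least $1/2$, we are done. Otherwise take an $\ell$ that makes the list rich. The sample of order $\ell$ misses all members of gap at least $2^{-\ell}$ with probability at most $(1-\ell^22^\ell L/n)^{n/(\ell^22^\ell)}\le e^{-L}$. ∎ (Lemma 2)

**Proof of Lemma 3.** For $s=1$ the walk leaves $u$ in one step, and $r_1(z)=z$ has all the stated properties. Let $s<1$ and $\bar s=\sqrt{1-s^2}$. Write $U|0\rangle=\bar s|g\rangle+s|b\rangle$, where the unit vectors $|g\rangle$ and $|b\rangle$ are supported on the examples that $h_u$ classifies correctly and incorrectly. The vector $|e\rangle=U^{-1}(-s|g\rangle+\bar s|b\rangle)$ is orthogonal to $|0\rangle$.

Define states $|k,\to\rangle$ and $|k,\leftarrow\rangle$ with history $u$ and counter $k\ge0$. Their data registers hold $|0\rangle$ and $|e\rangle$ respectively for even $k$, and $|g\rangle$ and $-|b\rangle$ for odd $k$. Also put $|-1,\leftarrow\rangle=\sum_a\langle a|b\rangle\,|ua,0,0\rangle$. For both parities, rules 2 and 3 show that a step acts by

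$$|k,\to\rangle\mapsto\bar s\,|k+1,\to\rangle+s\,|k-1,\leftarrow\rangle,\qquad |k,\leftarrow\rangle\mapsto-s\,|k+1,\to\rangle+\bar s\,|k-1,\leftarrow\rangle .$$

Let $r=r_s$ be the generating function for first passage from $|0,\to\rangle$ to $|-1,\leftarrow\rangle$. Part 1 follows by linearity.

First passage from $|1,\to\rangle$ to $|0,\leftarrow\rangle$ has the same generating function. Splitting paths at their returns to counter $0$ gives

$$r=sz+\bar s^2z^2r\sum_{m\ge0}(-szr)^m=z\,\frac{s+zr}{1+szr}. \tag{2}$$

The coefficients of $r$ are bounded, so $r$ is analytic in the unit disc, with $r(0)=0$. If $|r(z)|=1$ at a point of the disc, then $|zr|<1$ and (2) gives $|r(z)|\le|z|<1$. So $|r|<1$ throughout.

Equation (2) rearranges to $r-1/r=(z-1/z)/s$. For $z=e^{i\omega}$ its roots are $e^{i\alpha_s(\omega)}$ and $-e^{-i\alpha_s(\omega)}$. For small $\omega$ on the positive imaginary axis, only the first has modulus below $1$. This identifies the branch.

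Finally, the Taylor series of $\alpha_s(\omega)-\omega/s$ is majorized coefficientwise by that of $\arcsin(\sinh(\omega)/s)-\omega/s$. The latter begins at $\omega^3$, and its value at $\omega=s/2$ is at most $\arcsin(\sinh\frac12)-\frac12<\frac18$. This gives both the continuation and the cubic bound. ∎ (Lemma 3)

**Proof of Lemma 4.** The polynomial $F$ has at most $Lw$ coefficients and they sum to $1$, so $\|F\|^2\ge1/(Lw)$. Let $\omega=x-iy$ with $y\ge0$. We always have $|F(e^{i\omega})|\le e^{Lwy}$. For $\rho\le|x|\le\pi$, summing the geometric series and using $|1-e^{i\omega}|\ge2|x|/\pi$ gives

$$|F(e^{i\omega})|\le e^{Lwy}\Big(\frac\pi{w|x|}\Big)^L\le e^{Lwy}e^{-L}\Big(\frac\rho{|x|}\Big)^L. \tag{3}$$

Split $A_t=\frac1{2\pi}\int_{-\pi}^\pi A(e^{ix})e^{-ixt}dx$ as $A_t'+A_t''$, where $A'_t$ is the contribution of $|x|\le\rho$. By (3) and $\rho w\le10$,

$$\frac1{2\pi}\int_{\rho\le|x|\le\pi}|F(e^{ix})|^2dx\le\frac{\rho\,e^{-2L}}{\pi L}\le4e^{-2L}\|F\|^2 .$$

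On the unit circle $|A|\le|F|$, with equality for $|x|\le\rho$. Parseval's identity therefore gives

$$\sum_t|A''_t|^2\le4e^{-2L}\|F\|^2,\qquad \sum_t|A_t|^2\ge(1-4e^{-2L})\|F\|^2. \tag{4}$$

On the rectangle $|x|\le\rho$, $0\le y\le\rho$, we have $|\omega|/s_m\le1/(2n^{1/3})$. So Lemma 3 gives $|\prod_me^{i\alpha_{s_m}(\omega)}|\le e^{1+\tau y}$ there.

Let $t>T$ and $\lambda=t-\tau-Lw\ge Lw+1$. Move the integral defining $A'_t$ to the other three sides of the rectangle. By (3), the vertical sides together contribute at most $e^{-L}/\lambda$. The horizontal side contributes at most $\rho e^{-\rho\lambda}$, which is at most $e^{-L}/\lambda$ because $\rho\lambda\ge9L$. Hence

$$\sum_{t>T}|A'_t|^2\le\frac{4e^{-2L}}{Lw}\le4e^{-2L}\|F\|^2 .$$

With the first inequality of (4), this gives $\sum_{t>T}|A_t|^2\le16e^{-2L}\|F\|^2$. Subtracting from the second proves the lemma. ∎ (Lemma 4)

## 4 Proof of Theorem 2

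Since $(\ell^*)^3=O(n^{1/3})$ and $w=O(n^{1/3}/\sigma)$, a run of `walk` makes

$$T=\frac n\sigma+O\Big(\frac{Ln^{1/3}}\sigma\Big) \tag{5}$$

calls. Let $n_1,\dots,n_j$ be the values of $n$ in a run of `QS`. Only phase $j$ can use `select`.

Suppose $Q$ is known, and let $m_i$ be the value of $Q-|v|$ at the start of phase $i$. Then $\sum_{i<j}n_i\le Q-m_j$ and $(1+C_0L)n_j=\kappa n_j\le m_j+\kappa$. The leading terms of (5) and the cost of `select` therefore sum to at most $(Q+\kappa)/\sigma$.

For the remaining terms, note that $m_{i+1}\le(1-1/\kappa)m_i$. While $m_i>\kappa$ we have $n_i\le2m_i/\kappa$. After that there are at most $\kappa$ phases, each with $n_i=1$. Thus

$$\sum_in_i^{1/3}\le3\kappa\,(2Q/\kappa)^{1/3}+\kappa=O(LQ^{1/3}),$$

which proves the first bound.

Suppose $Q$ is unknown. From $\sum_{i<j}n_i\le Q$ we get $j=O(Q^{2/5})$. So both $n_j$ and $\sum_in_i^{1/3}$ are $O(Q^{3/5})$, and every value of $L$ is $O(\log(Q/\delta))$. The second bound follows from (5) and Lemma 2.

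## 5 Proof of Theorems 3 and 4

Put $d=Q-1$. Fix $p\in(\epsilon,1/2]$, which will be taken close to $\epsilon$, and write $s=\sqrt p=\sin\theta$ and $\bar s=\cos\theta$. Let $q$ be a large prime. In this section $o(1)$ refers to $q\to\infty$ with the other parameters fixed, uniformly over algorithms.

**The class.** The domain is $\mathbb F_q^3$. For each polynomial $f$ of degree at most $d$, the concept $c_f$ labels $(i,r,y)$ positive exactly when $y=f(i)$.

A learner can label $(i,r,y)$ positive just when it has already seen the pair $(i,y)$. Each counterexample then reveals a new value of $f$, and after $Q$ of them the learner interpolates. So the class is learnable with $Q$ queries.

**The instances.** Choose $f$ and the elements $r_i\in\mathbb F_q$, for $i\in\mathbb F_q$, uniformly and independently. Put $z_i=(r_i,f(i))$ and $z=(z_i)_i$. Any $d+1$ of the $z_i$ are independent and uniform.

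The distribution $D_z$ spreads mass $p$ uniformly over the $q$ points $(i,z_i)$, and mass $1-p$ uniformly over all negative points. Let $|b_z\rangle$ and $|g_z\rangle$ be the uniform superpositions of these two sets of labelled examples. Let $|g\rangle$ be the uniform superposition of the whole domain with label $0$.

Set $U_z=V_zR_zW$, where $W$ swaps $|0\rangle$ and $|g\rangle$, $R_z$ is the plane rotation by $\theta$ from $|g\rangle$ towards $|b_z\rangle$, and $V_z$ is the plane rotation taking $|g\rangle$ to $|g_z\rangle$. Then $U_z|0\rangle=\bar s|g_z\rangle+s|b_z\rangle$, as required. Also $\|V_z-I\|=o(1)$.

**Levels.** Defer the algorithm's measurements, and regard its state as a vector-valued function of $z$, with $\|\Psi\|^2=E_z\|\Psi(z)\|^2$.

For $S\subseteq\mathbb F_q$, an *$S$-function* is one that depends only on $z_S=(z_j)_{j\in S}$ and has mean zero over each single $r_j$ with $j\in S$. For different sets $S$ these functions are orthogonal. For $k<d$, *level $k$* is the span of the $S$-functions with $|S|=k$. *Level $d$* is the orthogonal complement of the lower levels.

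Let $P_k$ project onto level $k$, and let $K$ be a random variable with $\Pr[K=k]=\|P_k\Psi\|^2$. Initially $K=0$. Operations that do not depend on $z$ commute with every $P_k$, so they leave the distribution of $K$ unchanged. We use the following lemmas, proved at the end of the section.

**Lemma 5** *The probability of having output a hypothesis of error at most $\epsilon$ is at most $\Pr[K=d]+o(1)$.*

**Lemma 6** *A quantum example increases $E[K]$ by at most $p+o(1)$. For a call, the following holds up to $o(1)$ in each probability. The distribution of $K$ before the call is a mixture of point masses and distributions on pairs $\{k,k+1\}$. The call preserves the point masses and the total weight of each pair. A pair that gave $k+1$ relative weight $\frac{1-s}2+\beta$ afterwards gives it relative weight at most*

$$\frac{1+s}2+\beta-2s\beta^2 .$$

*In particular, a call increases $E[K]$ by at most $s+o(1)$.*

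Theorem 4 follows at once. At each step, apply Lemma 6 to the part of the state that has not halted. If $N$ is the expected cost, averaged over $z$, then at all times $E[K]\le(p+o(1))N$ for examples and $E[K]\le(s+o(1))N$ for calls. By Lemma 5, the supremum of $E[K]$ over time is at least $d(1-\delta-o(1))$. It remains to take $p$ close to $\epsilon$ and then $q$ large.

For Theorem 3 we must show that a distribution starting at a single level cannot keep up the full speed $s$. We use the bounded functions

$$\varphi_1(x)=2\arctan x-\frac x{1+x^2},\qquad \varphi_2(x)=\varphi_1(x)+\frac{x^2}{1+x^2}.$$

They vanish at $0$ and are increasing, since

$$\varphi_1'(x)=\frac{1+3x^2}{(1+x^2)^2},\qquad \varphi_2'(x)=\frac{1+2x+3x^2}{(1+x^2)^2}.$$

Below, $C$ denotes absolute constants. For both functions,

$$|\varphi^{(m)}(y)|\le C\varphi'(x)\qquad(1\le m\le4,\ |x-y|\le1). \tag{6}$$

Define

$$\Gamma_\varphi=\frac{(\varphi'')^2}{8\varphi'}-\frac{(1-p)\,\varphi'''}{12}.$$

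By (6), $|\Gamma_\varphi|\le C\varphi'$, and both $\Gamma_\varphi$ and its derivative are bounded by absolute constants.

**Lemma 7** *Let $K_t$ be the level after $t$ calls, and let $X_t=\gamma(K_t-st)$, where $\gamma>0$ is below a suitable absolute constant. For $\varphi\in\{\varphi_1,\varphi_2\}$,*

$$E\varphi(X_{t+1})-E\varphi(X_t)\le s\gamma^3\big(E\,\Gamma_\varphi(X_t)+C\gamma\big)+o(1).$$

Let $\eta>0$ be a small absolute constant, put $\delta_0=\eta^4$, and assume $\eta^4d^{1/3}\ge1$. Suppose that an $(\epsilon,\delta_0)$-PAC algorithm makes at most $(d+\frac12\eta^4d^{1/3})/\sigma$ calls. Taking $p$ close enough to $\epsilon$ and adding idle calls, we may assume that it makes exactly $T$ calls, with

$$d\le sT\le d+\eta^4d^{1/3}.$$

Take $\gamma=\eta d^{-1/3}$, so that $\eta^3\le Ts\gamma^3\le2\eta^3$. Since $T$ is bounded independently of $q$, the accumulated $o(1)$ terms are below $\eta^4$ for large $q$.

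By Lemma 5, $X_T\ge-\eta^5$ with probability at least $1-2\eta^4$. Therefore

$$E\varphi_1(X_T)\ge-C\eta^4. \tag{7}$$

We next show that $X_t$ stays near $0$. Summing Lemma 7 from time $0$ to time $t$ gives $E\varphi_2(X_t)\le C\eta^3$. Summing it from $t$ to $T$ and using (7) gives $E\varphi_1(X_t)\ge-C\eta^3$. Subtracting,

$$E\frac{X_t^2}{1+X_t^2}\le C\eta^3\qquad(0\le t\le T). \tag{8}$$

The function $\Gamma_{\varphi_1}$ is smooth, even and bounded, and $\Gamma_{\varphi_1}(0)=-(1-p)/6\le-1/12$. So $\Gamma_{\varphi_1}(x)\le-\frac1{12}+C\frac{x^2}{1+x^2}$. Sum Lemma 7 once more, this time using (8). For small $\eta$ we obtain

$$E\varphi_1(X_T)\le Ts\gamma^3\Big(-\frac1{12}+C\eta\Big)+\eta^4\le-\frac{\eta^3}{24}.$$

This contradicts (7) once $\eta$ is a sufficiently small absolute constant. Hence more than $(d+\frac12\eta^4d^{1/3})/\sigma$ calls are needed. Theorem 3 follows with $c_0=\eta^4/4$ and $Q_0$ large enough.

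It remains to prove Lemmas 5–7. We first establish two facts about levels.

**Lemma 8** *For $|S|<d$ and $i\notin S$, let $H_{S,i}$ be a function of $(z_S,z_i)$ with mean zero over each $r_j$, $j\in S$, and mean zero over uniform $z_i$. Then $\|\sum H_{S,i}\|^2\le d\sum\|H_{S,i}\|^2$.*

**Lemma 9** *Let $B$ be the isometry $(BH)(z)=H(z)\otimes|b_z\rangle$. Then $\|P_jBP_k\|=o(1)$ unless $j=\min\{k+1,d\}$.*

**Proof of Lemma 8.** Suppose $H_{S,i}$ and $H_{S',j}$ are not orthogonal. Then $S'\subseteq S\cup\{i\}$, since otherwise averaging over some $r_m$ with $m\in S'$ makes their inner product zero. Both functions thus depend only on the coordinates in $S\cup\{i,j\}$. There are at most $d+1$ of these, so they are independent and uniform.

Each function has mean zero in each of its own coordinates, which forces $S\cup\{i\}=S'\cup\{j\}$. At most $d$ pairs have any given union, and Cauchy–Schwarz finishes the proof. ∎ (Lemma 8)

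**Proof of Lemma 9.** First let $k<d$, and let $H=\sum_SH_S$ be a unit vector of level $k$. Then

$$BH=q^{-1/2}\sum_{i,S}H_S\otimes|i,r_i,f(i),1\rangle .$$

The terms with $i\in S$ sum to a vector of squared norm $k/q$. In the other terms, subtract from $|r_i\rangle$ its mean, which has norm $q^{-1/2}$. This changes the sum by at most $q^{-1/2}$ and makes each term an $(S\cup\{i\})$-function. Such functions lie in level $k+1$.

It remains to bound $\|P_dB^\dagger P_j\|$ for $j<d$. Let $H$ be a unit vector of level $j$. Let $H_{i,S}$ be the part of its $S$-component in which the data register has first coordinate $i$ and label $1$. Then

$$B^\dagger H=q^{-1/2}\sum_{i,S}\langle z_i|H_{i,S}\rangle ,$$

where the inner product contracts the other two coordinates of the data register.

For fixed $i$, the function $\sum_{S\not\ni i}H_{i,S}$ does not depend on $r_i$. Contraction with $\langle z_i|$ therefore multiplies its norm by at most $q^{-1/2}$. By Cauchy–Schwarz, these terms contribute at most $q^{-1/2}$ in all.

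For $i\in S$, the average of $\langle z_i|H_{i,S}\rangle$ over $z_i$ is an $(S\setminus\{i\})$-function, which $P_d$ annihilates. After these averages are subtracted, Lemma 8 bounds the remaining contribution by $\sqrt{d/q}$. ∎ (Lemma 9)

**Proof of Lemma 5.** Fix a hypothesis $h$. Let $\mu_i$ be the average of $h(i,\cdot,\cdot)$, let $\mu$ be the average of the $\mu_i$, and put $Y=\frac1q\sum_i(h(i,z_i)-\mu_i)$. Since $p\le1/2$,

$$error(h)\ge p(1-\mu-Y)+(1-p)\mu-1/q\ge p-pY-1/q .$$

So for large $q$, $error(h)\le\epsilon$ implies $Y\ge p-\epsilon$.

Let $H=\sum_SH_S$ be a unit vector in the levels below $d$, and expand $YH=\frac1q\sum_{i,S}(h(i,z_i)-\mu_i)H_S$. The terms with $i\in S$ contribute norm at most $\frac1q\sum_i\|\sum_{S\ni i}H_S\|\le\sqrt{d/q}$. The others contribute at most $\sqrt{d/q}$ by Lemma 8. The restriction of $H$ to the event $error(h)\le\epsilon$ therefore has norm at most $2\sqrt{d/q}/(p-\epsilon)=o(1)$.

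Apply this to each value $h$ of the output register. The successful part of $\Psi$ then has norm at most $\|P_d\Psi\|+o(1)$. ∎ (Lemma 5)

**Proof of Lemma 6.** Let $GH=H\otimes|g\rangle$. The isometry $G$ preserves levels, and the label distinguishes its range from that of $B$. Receiving an example applies $\bar sG+sB$, up to $o(1)$. The first claim follows from Lemma 9.

For a call, we may ignore $V_z$, which is $o(1)$-close to the identity, and $W$, which does not depend on $z$. Write $\Psi=GH+BH'+\Psi^\perp$, where the first two terms are the projections of the non-idle part onto the ranges of $G$ and $B$.

By Lemma 9, each $P_k$ commutes with these projections up to $o(1)$. So, up to $o(1)$, the distribution of $K$ is the sum over $k$ of three masses: $\|P_kH\|^2$ at $k$, $\|P_kH'\|^2$ at $\min\{k+1,d\}$, and $\|P_k\Psi^\perp\|^2$ at $k$.

The call fixes $\Psi^\perp$ and replaces $(H,H')$ by

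$$(\bar sH-sZH',\ sZH+\bar sH'),$$

where $Z=\pm1$ is the direction held in the control register. It preserves $m_k=\|P_kH\|^2+\|P_kH'\|^2$. For $k<d$ we take these two masses as a pair. All other masses stay at their levels.

Write $\|P_kH'\|^2=m_k\sin^2\alpha$ with $0\le\alpha\le\pi/2$. Put $\alpha_0=\pi/4-\theta/2$, so that $\sin^2\alpha_0=(1-s)/2$. By the triangle inequality, the new relative weight of $k+1$ is at most

$$\sin^2(\alpha+\theta)=\sin^2\alpha+s\big(1-2\sin^2(\alpha-\alpha_0)\big).$$

The claim follows because $|\beta|=|\sin^2\alpha-\sin^2\alpha_0|\le|\sin(\alpha-\alpha_0)|$. ∎ (Lemma 6)

**Proof of Lemma 7.** We treat each component of the mixture in Lemma 6 separately. Put $x=\gamma(k-st)$.

For a point mass at $k$, the change is $\varphi(x-s\gamma)-\varphi(x)\le-s\gamma\varphi'(x)/C$. For small $\gamma$ this is at most $s\gamma^3\Gamma_\varphi(x)$.

For a pair $\{k,k+1\}$, put $J(y)=\varphi(y+\gamma)-\varphi(y)>0$. The change is at most

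$$\Big[\varphi(x-s\gamma)+\tfrac{1+s}2J(x-s\gamma)-\varphi(x)-\tfrac{1-s}2J(x)\Big]+\beta\big(J(x-s\gamma)-J(x)\big)-2s\beta^2J(x-s\gamma). \tag{9}$$

Let $m(\lambda)$ be the average of $\varphi'$ over the interval of length $\lambda$ centred at $x+\frac{1-s}2\gamma$. Taylor's theorem gives $m'(\lambda)=\lambda\varphi'''(x)/12+O(\gamma^2)$ for $\lambda\le2\gamma$. The square bracket in (9) equals

$$\frac{(1-p)\gamma}2\Big(m\big((1-s)\gamma\big)-m\big((1+s)\gamma\big)\Big)=-s\gamma^3\,\frac{(1-p)\varphi'''(x)}{12}+O(s\gamma^4).$$

By (6),

$$|J(x-s\gamma)-J(x)|\le s\gamma^2\big(|\varphi''(x)|+C\gamma\varphi'(x)\big),\qquad J(x-s\gamma)\ge(1-C\gamma)\gamma\varphi'(x).$$

Maximizing the last two terms of (9) over $\beta$ therefore gives at most

$$s\gamma^3\Big(\frac{\varphi''(x)^2}{8\varphi'(x)}+C\gamma\Big).$$

So (9) is at most $s\gamma^3(\Gamma_\varphi(x)+C\gamma)$. Since $\Gamma_\varphi(x+\gamma)=\Gamma_\varphi(x)+O(\gamma)$, averaging over the components proves the lemma. ∎ (Lemma 7)

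## 6 Final Remarks

Controlled calls can be avoided at the price of adding $Q$ to the bounds of Theorem 2, which leaves the leading constant unchanged as $\epsilon\to0$. The series $r_s$ is odd, so even and odd starting times do not interfere. Keep only the heavier parity class, shifted if necessary so that all waiting times are even. This at most doubles the failure probability in Lemma 1, which the proof of Theorem 1 can absorb.

Now apply $U$ and $U^{-1}$ alternately on all branches. On waiting branches the calls cancel. After each new counterexample, spend the next call, which is $U^{-1}$, on a fresh register that is then set aside. This adds one step per counterexample. Amplitude estimation needs only its reflections to be controlled.

Theorems 2 and 3 leave a factor $\log^2(Q/\delta)$ in the second term. When $Q$ is unknown, they place the best exponent between $1/3$ and $3/5$, and we do not know its value.

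Finally, `QS` runs the base learner in superposition. We have not tried to reduce its time or memory, and the theorems do not cover learners that also ask Membership queries.

## References

[ABN+01] Andris Ambainis, Eric Bach, Ashwin Nayak, Ashvin Vishwanath, and John Watrous. One-dimensional quantum walks. In *STOC*, 2001.

[Ang87] Dana Angluin. Queries and concept learning. *Machine Learning*, 2(4):319–342, 1987.

[ARZ26] Simon Apers, Jérémie Roland, and Yuxin Zhang. Elfs, transducers and quantum walks. arXiv:2605.30013, 2026.

[AŠW06] Andris Ambainis, Robert Špalek, and Ronald de Wolf. A new quantum lower bound method, with applications to direct product theorems and time-space tradeoffs. In *STOC*, 2006.

[AW18] Srinivasan Arunachalam and Ronald de Wolf. Optimal quantum sample complexity of learning algorithms. *Journal of Machine Learning Research*, 19, 2018.

[BBHT98] Michel Boyer, Gilles Brassard, Peter Høyer, and Alain Tapp. Tight bounds on quantum searching. *Fortschritte der Physik*, 46:493–505, 1998.

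[BHMT02] Gilles Brassard, Peter Høyer, Michele Mosca, and Alain Tapp. Quantum amplitude amplification and estimation. *Contemporary Mathematics*, 305:53–74, 2002.

[BJ98] Nader Bshouty and Jeffrey Jackson. Learning DNF over the uniform distribution using a quantum example oracle. *SIAM Journal on Computing*, 28:1136–1153, 1998.

[BJ25] Aleksandrs Belovs and Stacey Jeffery. Space-efficient quantum error reduction without log factors. arXiv preprint, 2025.

[BJY24] Aleksandrs Belovs, Stacey Jeffery, and Duyal Yolcu. Taming quantum time complexity. *Quantum*, 8, 2024. arXiv:2311.15873.

[BY23] Aleksandrs Belovs and Duyal Yolcu. One-way ticket to Las Vegas and the quantum adversary. arXiv preprint, 2023.

[CG08] Nicolò Cesa-Bianchi and Claudio Gentile. Improved risk tail bounds for on-line algorithms. *IEEE Transactions on Information Theory*, 54(1):386–390, 2008.

[DLR26] Benoît Dubus, Julien Ladeuze, and Jérémie Roland. Optimal transducers using symmetries. arXiv:2610.02133, 2026.

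[Gav08] Ricard Gavaldà. Note: More efficient conversion of Equivalence-query algorithms to PAC algorithms. Universitat Politècnica de Catalunya, 2008.

[IYM26] Natsuto Isogai, Satoshi Yoshida, and Mio Murao. Advantage of sample complexity in quantum PAC learning requires inverse access to state-preparation unitaries. arXiv:2609.38403, 2026.

[JSWW26] Stacey Jeffery, Rolando Somma, Freek Witteveen, and Ronald de Wolf. Optimal ground-state preparation with a guiding state. arXiv:2609.38091, 2026.

[Lit89] Nick Littlestone. From on-line to batch learning. In *COLT*, pages 269–284, 1989.

[SG95] Dale Schuurmans and Russell Greiner. Practical PAC learning. In *IJCAI*, pages 1169–1177, 1995.

[SSG24] Wilfred Salmon, Sergii Strelchuk, and Tom Gur. Provable advantage in quantum PAC learning. In *COLT*, 2024. arXiv:2309.10887.

[Zha19] Mark Zhandry. How to record quantum queries, and applications to quantum indifferentiability. In *CRYPTO*, 2019.
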